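# Tail Distribution of the Number of Uncorrelated Exceedances of a Gaussian Vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks how likely a correlated normal vector is to exceed a level $\gamma$ at several mutually uncorrelated coordinates at once. Let $\ell$ be the probability of at least one exceedance. For every dimension, mean and covariance matrix with positive variances, we show that $m$ exceedances with pairwise nonpositive correlations occur with probability at most $(14\,\ell\log(e/\ell))^m$. The bound $\ell^m$, valid for independent coordinates, is false in general. For centered unit-variance vectors with $\ell\le e^{-c\gamma^2}$, where $m\ge2$ and $0<c<1/2$ are fixed, the worst ratio to $\ell^m$ has exact order $\gamma^{m-1}$ as $\gamma\uparrow\infty$. As an application, the standard mixture estimator of $\ell$ may ignore every coordinate that is not positively correlated with the one it conditions on. The resulting relative bias is $\mathcal O(\ell\log^2(1/\ell))$ as $\ell\downarrow0$, uniformly in the dimension, mean and covariance.

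**Keywords.** Rare event simulation; Correlated Gaussian; Multiple exceedances; van den Berg–Kesten inequality; Chernoff bound.

## 1 Introduction

Consider a vector $\boldsymbol X\sim\mathsf N(\boldsymbol a,\Sigma)$ in $\mathbb R^d$ with variances $\sigma_i^2>0$ and correlations $\rho_{ij}$, where $\Sigma$ may be singular. Write $N$ for the number of coordinates above a level $\gamma$, and put

$$\ell\stackrel{\text{def}}{=}\mathbb P\Big(\max_i X_i>\gamma\Big),\qquad \alpha_i\stackrel{\text{def}}{=}\mathbb P(X_i>\gamma),\qquad \alpha\stackrel{\text{def}}{=}\sum_{i=1}^d\alpha_i .$$

The mixture estimator of Adler et al. (2008) draws an index $I$ with probabilities $\alpha_i/\alpha$, simulates $\boldsymbol X$ given $X_I>\gamma$, and returns $\alpha/N$. All of its error comes from multiple exceedances. Botev et al. (2015) showed that its sample variance is unreliable, and bounded the error instead through

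$$\beta\stackrel{\text{def}}{=}\sum_{i<j}\mathbb P(X_i>\gamma,\,X_j>\gamma).$$

Andersen et al. (2018) and Owen et al. (2019) give further bounds based on such marginal and pairwise probabilities.

These bounds deteriorate when many coordinates are nearly equal, as in a finely discretized field, because $\alpha$ and $\beta$ then grow while $\ell$ hardly changes. Exceedances at strongly correlated coordinates naturally come together. But *does each additional exceedance at an uncorrelated coordinate cost another factor $\ell$, whatever the rest of $\Sigma$ looks like?* If so, the estimator need not simulate those coordinates.

Fix $\rho\in[0,1)$, and call a set of indices *$\rho$-separated* if $\rho_{ij}\le\rho$ for all distinct $i,j$ in it. Define

$$T_\rho\stackrel{\text{def}}{=}\text{the largest size of a $\rho$-separated subset of }\{i:X_i>\gamma\},$$

so that $\mathbb P(T_\rho\ge1)=\ell$. For independent coordinates, the inequality of van den Berg and Kesten (1985) gives $\mathbb P(T_0\ge m)\le\ell^m$. In general the $m$ indices are chosen after $\boldsymbol X$ has been seen, among coordinates with strong correlations of both signs, and the usual tools fall short.

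- The comparison inequality of Slepian (1962) gives a product bound for two fixed groups whose cross-correlations are all nonpositive. With a union bound it gives $\alpha^m/m!$, which involves $\alpha$ in place of $\ell$.
- The decoupling inequality of Muirhead (2023) is dimension-free, but also concerns two fixed groups. Its error is additive and depends on the largest absolute cross-covariance.
- Gaussian concentration, as used in the double sum method (Piterbarg, 1996), gives $\overline\Phi(\sqrt m(\gamma-\mu))$ for unit variances and $\gamma\ge\mu$. Here $\overline\Phi=1-\Phi$ is the standard normal tail and $\mu$ is the median of the maximum. For i.i.d. coordinates and any fixed $\ell<1/2$, this tends to $1/2$ as $d\uparrow\infty$.

In Section 2 we prove that, for all $d$, $\boldsymbol a$, $\Sigma$ and $\gamma$,

$$\mathbb P(T_0\ge m)\le\big(14\,\ell\log(e/\ell)\big)^m, \tag{1}$$

together with a version for $\rho>0$. Some correction to $\ell^m$ is necessary. For centered unit-variance vectors with $\ell\le e^{-c\gamma^2}$ and fixed $c\in(0,1/2)$, we show that the worst correction factor is $\Theta(\gamma^{m-1})$.[^1] Section 3 applies these bounds to a local version of the mixture estimator.

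The closest earlier result is the submultiplicativity of the Wills functional, due to Mourtada (2023), and our proof uses it. That inequality concerns exponential moments of Gaussian maxima. To reach probabilities we prove that a Chernoff bound with a separate tilt for each coordinate is always within a factor $14\log(e/\ell)$ of $\ell$ (Proposition 1). For individual half-spaces under log-concave laws, related comparisons appear in Brazitikos and Chasapis (2024) and Giannopoulos and Pafis (2026). Here the event is a union of arbitrarily many half-spaces. We are not aware of an earlier statement of (1) or of Proposition 1.

There is one limitation. Without the assumption $\ell\le e^{-c\gamma^2}$ we do not determine the best power of the logarithm in (1). We show only that it lies between $(m-1)/2$ and $m-1/2$.

[^1]: We write $x=\Theta(y)$ when both $x=\mathcal O(y)$ and $y=\mathcal O(x)$, and $x^\pm=\max\{\pm x,0\}$.

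## 2 Bounding multiple exceedances

We work with the standardized quantities

$$Y_i\stackrel{\text{def}}{=}\frac{X_i-\gamma}{\sigma_i},\qquad t_i\stackrel{\text{def}}{=}\frac{\gamma-a_i}{\sigma_i},\qquad \tau\stackrel{\text{def}}{=}\max\{1,t_1,\ldots,t_d\},\qquad K\stackrel{\text{def}}{=}\min\{\log(e/\ell),\tau\}.$$

Thus $Y_i\sim\mathsf N(-t_i,1)$, $\ell=\mathbb P(\max_iY_i>0)$ and $K\ge1$.

### 2.1 A Chernoff Bound with One Tilt per Coordinate

For $\boldsymbol\lambda\in[0,\infty)^d$ let

$$\Psi(\boldsymbol\lambda)\stackrel{\text{def}}{=}\mathbb E\exp\Big(\max_i\lambda_iY_i\Big),\qquad \zeta\stackrel{\text{def}}{=}\inf_{\boldsymbol\lambda}\Psi(\boldsymbol\lambda).$$

Markov's inequality and $\Psi(\mathbf 0)=1$ give $\ell\le\zeta\le1$. The function $\Psi$ is continuous, and $\Psi(\boldsymbol\lambda)\ge\exp(\lambda_i^2/2-\lambda_it_i)$ for every $i$. Hence the infimum is attained, and every minimizer satisfies

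$$\lambda_i\le2\tau,\qquad i=1,\ldots,d. \tag{2}$$

If some $\lambda_i$ vanishes, then $\Psi(\boldsymbol\lambda)\ge1$. So when $\zeta<1$, all entries of a minimizer are positive.

We first need a one-dimensional estimate. Recall that marginals of log-concave densities are log-concave, as are their tail functions (Prékopa, 1973).

**Lemma 1** (Centered Log-Concave Variables)**.** *If $W$ has mean zero and a log-concave density, then*

$$\mathbb E\big[e^{-W}\mathbb I\{W>0\}\big]\ge\frac1{e+11\,\mathbb EW^-}.$$

*Proof:* Let $p$ be the density. It is positive and continuous at $0$, because the mean is interior to the support. Put $s=\mathbb P(W>0)$, $h=p(0)/s$ and $b=\mathbb EW^-=\mathbb EW^+$. Log-concavity of the tail gives $\mathbb P(W>w)\le se^{-hw}$ for all real $w$. Therefore

$$\mathbb E\big[e^{-W}\mathbb I\{W>0\}\big]=\int_0^\infty e^{-w}\big(s-\mathbb P(W>w)\big)\,dw\ge\frac{sh}{1+h}=\Big(\frac1s+\frac1{p(0)}\Big)^{-1}.$$

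The same tail bound yields

$$\frac sh\ge b\ge\int_{-\log(1/s)/h}^0\big(1-se^{-hw}\big)\,dw=\frac{\log(1/s)-1+s}{h}.$$

Comparing the two ends gives $s\ge1/e$, the inequality of Grünbaum (1960). The second inequality reads $p(0)\,b\ge\psi(s)$, where $\psi(s)=s(\log(1/s)-1+s)$.

Replacing $W$ by $-W$ leaves $p(0)$ and $b$ unchanged. Hence $p(0)\,b\ge\psi(s')$ with $s'=\min\{s,1-s\}\in[1/e,1/2]$. On this interval $\psi''\le0$, and $\psi'(1/e)=2/e-1<0$, so $\psi(s')\ge\psi(1/2)>1/11$. Thus $1/s\le e$ and $1/p(0)\le11b$. $\square$

**Proposition 1** (Tightness of $\zeta$)**.** *For all $d,\boldsymbol a,\Sigma,\gamma$ we have $\ell\le\zeta\le14K\ell$.*

*Proof:* Suppose first that $\Sigma$ is nonsingular and $\zeta<1$. Take a minimizer $\boldsymbol\lambda$, put $F=\max_i\lambda_iY_i$, and let $J$ be the almost surely unique maximizing index. Define a probability measure by $d\mathbb Q=\zeta^{-1}e^F\,d\mathbb P$.

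The minimizer is an interior point, so differentiation under the expectation gives

$$0=\frac{\partial\Psi}{\partial\lambda_i}=\mathbb E\big[Y_i\,e^F\,\mathbb I\{J=i\}\big].$$

Since $F=\lambda_iY_i$ on $\{J=i\}$, this says that $\mathbb E_{\mathbb Q}[F\mid J=i]=0$ for every $i$.

Under $\mathbb Q(\cdot\mid J=i)$, the vector $\boldsymbol Y$ is a normal vector with its original covariance and a shifted mean, conditioned on the nonempty open convex set $\{\boldsymbol y:\lambda_iy_i>\lambda_jy_j\text{ for all }j\ne i\}$. Hence $F$ has a log-concave conditional density. Applying Lemma 1 conditionally on $J$, and then Jensen's inequality, we obtain

$$\frac\ell\zeta=\mathbb E_{\mathbb Q}\big[e^{-F}\mathbb I\{F>0\}\big]\ge\mathbb E_{\mathbb Q}\,\frac1{e+11\,\mathbb E_{\mathbb Q}[F^-\mid J]}\ge\frac1{e+11\,\mathbb E_{\mathbb Q}F^-}. \tag{3}$$

We bound $\mathbb E_{\mathbb Q}F^-$ in two ways. Since $\mathbb Q(F<-y)\le\min\{1,e^{-y}/\zeta\}$, integration over $y>0$ gives

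$$\mathbb E_{\mathbb Q}F^-\le\log(e/\zeta)\le\log(e/\ell). \tag{4}$$

Next, conditioning a normal vector on a convex set does not increase the variance of any linear functional (Brascamp and Lieb, 1976). By (2),

$$\mathbb E_{\mathbb Q}[F^-\mid J=i]=\tfrac12\,\mathbb E_{\mathbb Q}\big[\,|F|\,\big|\,J=i\big]\le\lambda_i/2\le\tau .$$

So (3) gives $\zeta\le(e+11K)\ell\le14K\ell$.

Now let $\Sigma$ be nonsingular and $\zeta=1$. For $u\ge0$, write $\zeta(u)$ and $\ell(u)$ for the quantities belonging to $\boldsymbol Y-u\mathbf 1$. By (2), $\zeta(u)$ is locally the minimum of a jointly continuous function over a fixed compact set, so it is continuous. Also $\zeta(u)\le e^{-u}\Psi(\mathbf 1)\to0$. Every $z\in(0,1)$ therefore equals $\zeta(u)$ for some $u$, and (3)–(4) give

$$z\le\big(e+11\log(e/z)\big)\ell(u)\le\big(e+11\log(e/z)\big)\ell .$$

Letting $z\uparrow1$ shows that $\zeta=1\le14\ell\le14K\ell$.

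Finally, if $\Sigma$ is singular, apply the result to $(\boldsymbol Y+\epsilon\boldsymbol Z)/\sqrt{1+\epsilon^2}$, with $\boldsymbol Z$ an independent standard normal vector. By Jensen's inequality this perturbation does not decrease $\zeta$. It does not increase $\tau$, and its exceedance probability tends to $\ell$ as $\epsilon\downarrow0$, because $\mathbb P(\max_iY_i=0)=0$. $\square$

### 2.2 Exponential Moments of Maxima

When each variable has mean equal to minus half its variance, the next lemma is the inequality $W(A+B)\le W(A)W(B)$ for the Wills functional (Mourtada, 2023, Theorem 5.2 of the revised version). We need arbitrary means, so we include a proof, without claiming the lemma as new.

**Lemma 2** (Mourtada's Inequality with Arbitrary Means)**.** *Let $U_1,\ldots,U_k,V_1,\ldots,V_n$ be jointly normal, with $C_{ij}=\mathbb Cov(U_i,V_j)$. Then*

$$\mathbb E\exp\Big(\max_{i,j}\{U_i+V_j-C_{ij}\}\Big)\le\mathbb E\,e^{\max_iU_i}\;\mathbb E\,e^{\max_jV_j}.$$

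*Proof:* For $r\in[0,1]$, let $\mathbb E_r$ refer to the normal law under which $\boldsymbol U$ and $\boldsymbol V$ keep their marginal laws and have cross-covariance $rC$. This law exists, since its covariance is a convex combination of those for $r=0$ and $r=1$. For $\theta>1$ define

$$S_r=\frac1\theta\log\sum_{i,j}e^{\theta(U_i+V_j-rC_{ij})},\qquad \pi_{ij}=e^{\theta(U_i+V_j-rC_{ij}-S_r)}.$$

The $\pi_{ij}$ sum to one. Denote their row and column sums by $\pi_{i\cdot}$ and $\pi_{\cdot j}$. Then

$$\frac{\partial S_r}{\partial r}=-\sum_{i,j}C_{ij}\pi_{ij},\quad \frac{\partial S_r}{\partial U_i}=\pi_{i\cdot},\quad \frac{\partial S_r}{\partial V_j}=\pi_{\cdot j},\quad \frac{\partial^2S_r}{\partial U_i\partial V_j}=\theta(\pi_{ij}-\pi_{i\cdot}\pi_{\cdot j}).$$

The function $e^{S_r}$ and its derivatives grow at most exponentially. So for $0<r<1$, Gaussian interpolation gives

$$\frac d{dr}\mathbb E_r e^{S_r}=\mathbb E_r\Big[\frac{\partial e^{S_r}}{\partial r}+\sum_{i,j}C_{ij}\frac{\partial^2e^{S_r}}{\partial U_i\partial V_j}\Big]=(\theta-1)\,\mathbb E_r\big[e^{S_r}D\big],$$

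where $D=\sum_{i,j}C_{ij}(\pi_{ij}-\pi_{i\cdot}\pi_{\cdot j})$.

The quantity $\log(\pi_{ij}/(\pi_{i\cdot}\pi_{\cdot j}))$ equals $-\theta rC_{ij}$ plus a function of $i$ and a function of $j$. The array $\pi_{ij}-\pi_{i\cdot}\pi_{\cdot j}$ has zero row and column sums. Hence

$$-\theta rD=\sum_{i,j}(\pi_{ij}-\pi_{i\cdot}\pi_{\cdot j})\log\frac{\pi_{ij}}{\pi_{i\cdot}\pi_{\cdot j}}\ge0,$$

and so $\mathbb E_1e^{S_1}\le\mathbb E_0e^{S_0}$. Each $S_r$ is within $\theta^{-1}\log(kn)$ of the corresponding maximum, and $\boldsymbol U,\boldsymbol V$ are independent under $\mathbb E_0$. Letting $\theta\uparrow\infty$ completes the proof. $\square$

For the sharp order we must also improve on Markov's inequality. We use a tangent line in Ehrhard's inequality, as in Paouris and Valettas (2018).

**Lemma 3** (From Moments to Tails)**.** *Let $H$ be the maximum of finitely many jointly normal variables. If $\mathbb Ee^H\le z<1$, then $\mathbb P(H>0)\le\overline\Phi\big(\sqrt{2\log(1/z)}\big)$.*

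*Proof:* We may assume $\mathbb P(H>0)>0$, and $z<1$ forces $\mathbb P(H<0)>0$. Since $H$ is a convex function of a standard normal vector, $G(u)=\Phi^{-1}(\mathbb P(H\le u))$ is concave (Ehrhard, 1983). It is finite near $0$ and tends to infinity. Hence there is a $k>0$ with $G(u)\le G(0)+ku$ for all $u$.

This means that $H$ stochastically dominates $(\xi-G(0))/k$, where $\xi\sim\mathsf N(0,1)$. Consequently

$$z\ge\exp\Big(-\frac{G(0)}k+\frac1{2k^2}\Big)\ge e^{-G(0)^2/2}.$$

The first inequality shows that $G(0)>0$, and then $G(0)\ge\sqrt{2\log(1/z)}$ follows. $\square$

### 2.3 The Main Inequality

**Theorem 1** (Separated Exceedances)**.** *Let $\boldsymbol X\sim\mathsf N(\boldsymbol a,\Sigma)$ have positive variances, and let $\gamma\in\mathbb R$, $m\ge2$ and $\rho\in[0,1)$.*

*(a) We have*

$$\mathbb P(T_\rho\ge m)\le\big(14K\ell\,e^{2(m-1)\rho\tau^2}\big)^m.$$

*In particular, (1) holds.*

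*(b) If $14K\ell<1$, then*

$$\mathbb P(T_0\ge m)\le\overline\Phi\left(\sqrt{2m\log\frac1{14K\ell}}\right).$$

*(c) Let $q=\mathbb P\big(\max_iY_i+\sqrt{(m-1)\rho}\;\xi>0\big)$, with $\xi\sim\mathsf N(0,1)$ independent of $\boldsymbol Y$. Then*

$$\mathbb P(T_\rho\ge m)\le\big(14\,q\log(e/q)\big)^m.$$

*Proof:* Put $s=(m-1)\rho$. For $\boldsymbol\lambda\in[0,\infty)^d$ let $U_i=\lambda_iY_i+s\lambda_i^2/2$, and define

$$H_n=\max_{i_1,\ldots,i_n}\Big\{\sum_{k=1}^nU_{i_k}-\sum_{1\le k<l\le n}\mathbb Cov(U_{i_k},U_{i_l})\Big\}.$$

The maximum runs over all tuples in $\{1,\ldots,d\}^n$, separated or not. Apply Lemma 2 to the variables in braces and the vector $\boldsymbol U$. This gives $\mathbb Ee^{H_{n+1}}\le\mathbb Ee^{H_n}\,\mathbb Ee^{H_1}$, and hence

$$\mathbb Ee^{H_m}\le\big(\mathbb Ee^{\max_iU_i}\big)^m. \tag{5}$$

On $\{T_\rho\ge m\}$ there are $\rho$-separated indices $i_1,\ldots,i_m$ with every $Y_{i_k}>0$. For these,

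$$\sum_{k<l}\mathbb Cov(U_{i_k},U_{i_l})\le\rho\sum_{k<l}\lambda_{i_k}\lambda_{i_l}\le\frac s2\sum_k\lambda_{i_k}^2 .$$

It follows that $H_m\ge\sum_k\lambda_{i_k}Y_{i_k}\ge0$. By Markov's inequality, the right side of (5) bounds $\mathbb P(T_\rho\ge m)$ for every $\boldsymbol\lambda$.

For (a), let $\boldsymbol\lambda$ minimize $\Psi$. By (2) we have $\mathbb Ee^{\max_iU_i}\le\zeta e^{2s\tau^2}$, and Proposition 1 applies.

For (b), take $\rho=0$ and the same $\boldsymbol\lambda$. Now $\zeta\le14K\ell<1$, so every $\lambda_i$ is positive and $H_m>0$ on $\{T_0\ge m\}$. Apply Lemma 3 with $z=(14K\ell)^m$.

For (c), observe that $e^{U_i}=\mathbb E[e^{\lambda_i(Y_i+\sqrt s\,\xi)}\mid\boldsymbol Y]$. Therefore

$$\mathbb Ee^{\max_iU_i}\le\mathbb E\exp\Big(\max_i\lambda_i(Y_i+\sqrt s\,\xi)\Big).$$

Minimize over $\boldsymbol\lambda$, and apply Proposition 1 to the vector $(\boldsymbol Y+\sqrt s\,\xi\mathbf 1)/\sqrt{1+s}$. $\square$

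For $\rho>0$, part (c) has the correct exponential rate in two opposite regimes.

**Example 1** (Equal Positive Correlation)**.** Let $X_i=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i$ with independent standard normal $Z_i$ and $0<\rho<1$, so that $T_\rho=N$. For fixed $d\ge m$ and $\gamma\uparrow\infty$, the bound in (c) is

$$\exp\Big(-\frac{m\gamma^2}{2(1+(m-1)\rho)}+\mathcal O(\log\gamma)\Big).$$

This is the true rate (Hashorva and Hüsler, 2003). For $m=2$ it is the rate of $\beta$ used by Botev et al. (2015).

Now let $d\uparrow\infty$ with $\gamma=\sqrt{2(1-\rho)\log d}+t\sqrt\rho$. Each of the $m$ largest of $Z_1,\ldots,Z_d$ differs from $\sqrt{2\log d}$ by a term tending to zero in probability. So both $\ell$ and $\mathbb P(T_\rho\ge m)$ tend to $\overline\Phi(t)$, and (1) cannot hold for $T_\rho$. However, $q\to\overline\Phi(t/\sqrt m)$. The limiting bound in (c) is thus $\exp(-t^2/2+\mathcal O(\log t))$ for large $t$, which is again the true rate. $\square$

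### 2.4 The Exact Order of the Correction

The class in the next theorem contains every correlation matrix of dimension $d\le e^{(1/2-c)\gamma^2}$, because $\ell\le d\,e^{-\gamma^2/2}$.

**Theorem 2** (Worst Case over Correlation Matrices)**.** *Fix $m\ge2$ and $c\in(0,1/2)$. Then*

$$\sup\frac{\mathbb P(T_0\ge m)}{\ell^m}=\Theta(\gamma^{m-1}),\qquad\gamma\uparrow\infty,$$

*where the supremum is over all $d$ and all centered unit-variance normal vectors with $\ell\le e^{-c\gamma^2}$. The implied constants depend only on $m$ and $c$.*

*Proof:* For large $\gamma$ we have $K\le\tau=\gamma$ and $14K\ell\le e^{-c\gamma^2/2}$. Theorem 1(b) and $\overline\Phi(x)\le e^{-x^2/2}/x$ give

$$\mathbb P(T_0\ge m)\le\frac{(14\gamma\ell)^m}{\gamma\sqrt{mc}},$$

which is the upper bound.

For the lower bound, let $\boldsymbol Z$ be standard normal in $\mathbb R^m$, with coordinate vectors $\boldsymbol e_1,\ldots,\boldsymbol e_m$. Consider the orthogonal matrices within $1/\gamma$ of the identity in operator norm, and let $\mathcal N$ be a finite $\gamma^{-2}$-net of this compact set. Take as coordinates

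$$X_{O,k}=\langle O\boldsymbol e_k,\boldsymbol Z\rangle,\qquad O\in\mathcal N,\quad k=1,\ldots,m .$$

For each fixed $O$, these $m$ variables are uncorrelated.

We first bound $\ell$. The $k$-th entry of $O\boldsymbol e_k$ lies in $(0,1]$, and the remaining entries have Euclidean norm at most $1/\gamma$. Let $R_k$ be the norm of $\boldsymbol Z$ with its $k$-th entry removed. If $X_{O,k}>\gamma$, then $R_k>\gamma^2$ or $Z_k>\gamma-R_k/\gamma$. For $\gamma\ge1$ the normal hazard rate is at most $2\gamma$ on $(-\infty,\gamma]$, so $\overline\Phi(\gamma-R_k/\gamma)\le e^{2R_k}\overline\Phi(\gamma)$. Hence

$$\overline\Phi(\gamma)\le\ell\le m\Big(\mathbb P(R_1>\gamma^2)+\overline\Phi(\gamma)\,\mathbb Ee^{2R_1}\Big)=\mathcal O\big(\overline\Phi(\gamma)\big). \tag{6}$$

In particular, $\ell\le e^{-c\gamma^2}$ for large $\gamma$.

Next let $\boldsymbol v=\mathbf 1/\sqrt m$, and consider the event

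$$A=\Big\{\langle\boldsymbol v,\boldsymbol Z\rangle>\sqrt m\,\gamma+\frac{2m}\gamma,\quad\|\boldsymbol Z-\langle\boldsymbol v,\boldsymbol Z\rangle\boldsymbol v\|\le1\Big\}.$$

On $A$ the angle between $\boldsymbol v$ and $\boldsymbol Z$ is at most $1/\gamma$. The plane rotation $O_*$ taking $\boldsymbol v$ to $\boldsymbol Z/\|\boldsymbol Z\|$ is therefore within $1/\gamma$ of the identity, and $\langle O_*\boldsymbol e_k,\boldsymbol Z\rangle=\|\boldsymbol Z\|/\sqrt m$ for all $k$. Choose $O\in\mathcal N$ within $\gamma^{-2}$ of $O_*$. For large $\gamma$ and every $k$,

$$X_{O,k}\ge\|\boldsymbol Z\|\Big(\frac1{\sqrt m}-\frac1{\gamma^2}\Big)\ge\Big(\gamma+\frac{2\sqrt m}\gamma\Big)\Big(1-\frac{\sqrt m}{\gamma^2}\Big)>\gamma .$$

So $T_0\ge m$ on $A$. The two conditions defining $A$ are independent, which gives

$$\mathbb P(A)=\Theta\big(\gamma^{-1}e^{-m\gamma^2/2}\big)=\Theta\big(\gamma^{m-1}\,\overline\Phi(\gamma)^m\big).$$

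Together with (6), this proves the lower bound. $\square$

In this construction $\log(1/\ell)\sim\gamma^2/2$. Any general bound in terms of $\ell$ must therefore be at least of order $\ell^m\log^{(m-1)/2}(1/\ell)$. Conversely, Theorem 1(b) gives $\mathcal O(\ell^m\log^{m-1/2}(1/\ell))$ as $\ell\downarrow0$, with no restriction on $d$, $\boldsymbol a$ or $\Sigma$.

## 3 Local importance sampling estimator

Fix $\rho\in[0,1)$, and define the neighborhoods and local counts

$$B_i\stackrel{\text{def}}{=}\{j:\rho_{ij}>\rho\},\qquad N_i\stackrel{\text{def}}{=}\sum_{j\in B_i}\mathbb I\{X_j>\gamma\},\qquad\Delta\stackrel{\text{def}}{=}\max_i|B_i| .$$

Note that $i\in B_i$. We replace $N$ by $N_I$ in the mixture estimator. Dividing by a local clump size is familiar from the Poisson clumping heuristic (Aldous, 1989). Theorem 1 lets us bound the resulting error without stationarity or mixing assumptions.

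---

**Algorithm 1** One replication of the local estimator of $\ell$.

**Require:** level $\gamma$; mean $\boldsymbol a$; covariance $\Sigma$; neighborhoods $B_1,\ldots,B_d$.

1. Draw $I$ with $\mathbb P(I=i)=\alpha_i/\alpha$.
2. Simulate $X_I$ conditional on $X_I>\gamma$.
3. Given $X_I$, simulate the remaining coordinates in $B_I$.
4. **return** $\tilde\ell=\alpha/N_I$.

---

Given the neighborhoods and an $\mathcal O(d)$ setup for drawing $I$, a replication costs $\mathcal O(\Delta^3)$ operations. The full matrix $\Sigma$ need not be factorized.

### 3.1 Bias and Variance

**Theorem 3** (Error of the Local Estimator)**.** *Let $\ell_\rho=\mathbb E\tilde\ell$. Then $\ell\le\ell_\rho\le\alpha$ and*

$$\frac{\mathbb Var(\tilde\ell)}{\ell_\rho^2}\le\min\Big\{\Delta,\frac\alpha\ell\Big\}-1 .$$

*If $r\ge2$ is an integer such that $z=14K\ell\,e^{2(r-1)\rho\tau^2}<1$, then*

$$\ell_\rho-\ell\le\frac{z^2}{1-z}+d\,z^r. \tag{7}$$

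*For $\rho=0$ the term $d\,z^r$ can be omitted.*

*Proof:* Let $E=\{i:X_i>\gamma\}$. By construction $\ell_\rho=\mathbb E\sum_{i\in E}1/N_i$, where $\boldsymbol X$ has its original law. We claim that

$$\mathbb I\{N\ge1\}\le\sum_{i\in E}\frac1{N_i}\le T_\rho . \tag{8}$$

The left inequality holds because $N_i\le N$. The right one is the bound of Caro (1979) and Wei (1981). To see it, order $E$ uniformly at random, and keep $i$ if it comes first within $E\cap B_i$. The kept set is $\rho$-separated, and its expected size is $\sum_{i\in E}1/N_i$.

Taking expectations in (8) gives

$$0\le\ell_\rho-\ell\le\sum_{m=2}^d\mathbb P(T_\rho\ge m).$$

By Theorem 1(a), the terms with $m\le r$ are at most $z^m$. Each later term is at most $\mathbb P(T_\rho\ge r)\le z^r$. This proves (7). For $\rho=0$, the value $z$ does not depend on $r$, and we let $r\uparrow\infty$.

Finally, $\alpha/\Delta\le\tilde\ell\le\alpha$. Thus $\mathbb E\tilde\ell^2\le\alpha\ell_\rho$ and $\max\{\alpha/\Delta,\ell\}\le\ell_\rho\le\alpha$, which gives the variance bound. $\square$

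The local estimator thus keeps the variance bound $\alpha/\ell-1$ of the mixture estimator. For $\rho=0$ and $14\ell\log(e/\ell)<1$, its relative bias satisfies

$$0\le\frac{\ell_0-\ell}{\ell}\le\frac{196\,\ell\log^2(e/\ell)}{1-14\,\ell\log(e/\ell)} .$$

The right side increases with $\ell$ in this range, so it may be evaluated at any upper bound for $\ell$ in the same range, such as $\ell_0$. No bivariate probabilities are needed. For instance, if $\ell_0\le10^{-12}$, the relative bias is below $2\times10^{-7}$ for every $d$, $\boldsymbol a$ and $\Sigma$.

By comparison, bounding each nonpositively correlated pair by $\alpha_i\alpha_j$ gives a relative bias of at most $\alpha^2/(2\ell)$. The new bound is better once $\alpha/\ell$ exceeds a constant multiple of $\log(e/\ell)$.

Small positive correlations can be ignored too. Take $r=2+\lceil\log_2d\rceil$ and $\rho=1/(2r\tau^2)$. If $14eK\ell\le1/2$, then (7) gives $\ell_\rho-\ell\le3(14eK\ell)^2$.

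### 3.2 Shorter Strata for the Sequential Estimator

The sequential estimator of Botev et al. (2015) splits $\ell$ according to the index of the maximum, and each stratum has $d-1$ comparison constraints. Only those inside $B_i$ need to be kept.

**Corollary 1** (Local Strata)**.** *Suppose that no two coordinates of $\boldsymbol X$ are almost surely equal. Then*

$$\ell_\rho'=\sum_{i=1}^d\mathbb P\big(X_i>\gamma,\ X_i\ge X_j\text{ for all }j\in B_i\big)$$

*satisfies $\ell_\rho'\ge\ell$ and the bias bounds of Theorem 3, under the same condition on $z$.*

*Proof:* Ties have probability zero. So the indices $i$ for which the event in the sum occurs form a $\rho$-separated subset of $E$. If $N\ge1$, this set contains the index of the maximum. Its size therefore lies between $\mathbb I\{N\ge1\}$ and $T_\rho$, and the argument following (8) applies. $\square$

## 4 Concluding remarks

For a normal vector of any dimension, $m$ exceedances with pairwise nonpositive correlations have probability at most $\ell^m$, up to a constant and a logarithmic factor per exceedance. For centered unit-variance vectors with $\ell\le e^{-c\gamma^2}$, the worst correction has exact order $\gamma^{m-1}$. Both the mixture estimator and the sequential estimator can therefore be restricted to positively correlated neighborhoods, with a bias controlled by $\ell$ alone when $\ell$ is small.

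It remains open whether $\mathbb P(T_0\ge m)=\mathcal O(\ell^m\log^{(m-1)/2}(1/\ell))$ holds without any relation between $\ell$ and $\gamma$. We have also not optimized the constant $14$, or compared the estimators numerically.

## References

Adler, R. J., J. H. Blanchet, and J. Liu (2008). Efficient simulation for tail probabilities of Gaussian random fields. In *Proceedings of the 2008 Winter Simulation Conference*, pp. 328–336.

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*. Springer.

Andersen, L. N., P. J. Laub, and L. Rojas-Nandayapa (2018). Efficient simulation for dependent rare events with applications to extremes. *Methodology and Computing in Applied Probability 20*(1), 385–409.

van den Berg, J. and H. Kesten (1985). Inequalities with applications to percolation and reliability. *Journal of Applied Probability 22*(3), 556–569.

Botev, Z. I., M. Mandjes, and A. Ridder (2015). Tail distribution of the maximum of correlated Gaussian random variables. Tinbergen Institute Discussion Paper 15-132/III.

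Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis 22*(4), 366–389.

Brazitikos, S. and G. Chasapis (2024). Sharp estimates for the Cramér transform of log-concave measures and geometric applications. arXiv:2405.07253.

Caro, Y. (1979). New results on the independence number. Technical report, Tel Aviv University.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica 53*, 281–301.

Giannopoulos, A. and M. Pafis (2026). Wet-part doubling for log-concave probability measures. arXiv:2611.29020.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics 10*(4), 1257–1261.

Hashorva, E. and J. Hüsler (2003). On multivariate Gaussian tails. *Annals of the Institute of Statistical Mathematics 55*(3), 507–522.

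Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Muirhead, S. (2023). A sprinkled decoupling inequality for Gaussian processes and applications. arXiv:2302.06309.

Owen, A. B., Y. Maximov, and M. Chertkov (2019). Importance sampling the union of rare events with an application to power systems analysis. *Electronic Journal of Statistics 13*(1), 231–254.

Paouris, G. and P. Valettas (2018). A Gaussian small deviation inequality for convex functions. *The Annals of Probability 46*(3), 1441–1454.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum 34*, 335–343.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal 41*(2), 463–501.

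Wei, V. K. (1981). A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories.
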